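\documentclass{article}

\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ol}{\overline}
\newcommand{\es}{\emptyset}
\newcommand{\sm}{\setminus}
\newcommand{\sse}{\subseteq}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\set}[1]{\{ #1 \}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rk}{rk}

\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{corol}[defi]{Corollary}

\begin{document}

\title{On superfluous occurrences in conjunctive normal forms:\\
  a polynomial kernel for SAT in the maximal deficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We ask how large a boolean conjunctive normal form (clause-set) of small deficiency can be, once the literal occurrences which it does not need are removed. The \emph{maximal deficiency} $\delta^*(F)$ is the maximum, over the sub-clause-sets of $F$, of the number of clauses minus the number of variables. An occurrence of a literal is \emph{superfluous} if its deletion leaves every satisfiable sub-clause-set satisfiable. Our main result is a bound $f(k) = O(k^{13} \log^2 k)$ such that every $F$ with $\delta^*(F) \le k$ and more than $f(k)$ variables has a variable occurring in one sign only once, a non-trivial autarky, or a superfluous occurrence. One of these can be found in deterministic polynomial time. Thus SAT, parameterised by the maximal deficiency, has a \emph{polynomial kernel}, with no restriction on the clause-lengths. As applications, every minimally unsatisfiable clause-set of deficiency $k$ reduces to one with at most $f(k)$ variables by singular DP-reduction and deletion of literal occurrences, and a clause-set of maximal deficiency $k$ has at most $2^{O(k \log k)}$ minimally unsatisfiable sub-clause-sets. The main result fails for every bound in $o(k^2)$.
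\end{abstract}

\section{Introduction}
\label{sec:intro}

The deficiency of a clause-set $F$ is $\delta(F) := c(F) - n(F)$, the number of clauses minus the number of variables. Minimally unsatisfiable clause-sets have $\delta(F) \ge 1$ (\cite{AL86}), and a long-standing project is to understand them layer by layer in the deficiency (\cite{KBK09,Ku16}). The expectation is that a clause-set of deficiency $k$, however large, holds only a limited amount of real structure. In this article we show that this amount is polynomial in $k$, and that it can be extracted in polynomial time.

We start from the work of Kullmann and Zhao \cite{KZ10} on variables with few occurrences. They show that a \emph{lean} clause-set (one without non-trivial autarkies) of deficiency $k$, if it has variables at all, has one occurring at most $k + 1 + \log_2 k$ times. Such a variable is good for splitting, which however yields two problems in place of one. A \emph{singular} variable, occurring in one sign only once, is better: it can be eliminated by resolution (``singular DP-reduction'') without any splitting. But no assumption on the size of $F$ forces a singular variable. The clause-sets
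\begin{displaymath}
  \big\{ \set{v_1, \dots, v_n},\ \set{\ol{v_1}, \dots, \ol{v_n}},\ \set{\ol{v_1}, v_2}, \dots, \set{\ol{v_{n-1}}, v_n},\ \set{\ol{v_n}, v_1} \big\}
\end{displaymath}
are non-singular and minimally unsatisfiable of deficiency $2$ for all $n \ge 2$ (\cite{KB00}).

Here the degrees count occurrences which are not needed. For $n \ge 3$ any one literal can be deleted from a long clause, and every satisfiable sub-clause-set stays satisfiable. We call such an occurrence \emph{superfluous}. The main result (Theorem \ref{thm:main}) says that, apart from autarkies, nothing else can keep a large clause-set non-singular. With $\delta^*(F)$ the maximum of the deficiency over the sub-clause-sets of $F$, we have
\begin{displaymath}
  n(F) \le f(k) = O(k^{13} \log^2 k)
\end{displaymath}
for every lean non-singular $F$ with $\delta^*(F) \le k$ and without superfluous occurrences. If a non-singular $F$ with $\delta^*(F) \le k$ exceeds this bound, then a non-trivial autarky or a superfluous occurrence can be computed in polynomial time.

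Hence every clause-set $F$ with $\delta^*(F) \le k$ can be reduced in polynomial time to a satisfiability-equivalent one with at most $f(k)$ variables and $f(k) + k$ clauses (Theorem \ref{thm:kernel}). In the language of parameterised complexity, this is a polynomial kernel. For the classification project it means that the whole layer of deficiency $k$ is generated from its members with at most $f(k)$ variables, by adding literal occurrences and by inverse singular DP-reduction (Corollary \ref{cor:mu}).

\paragraph{Related work}

SAT decision in polynomial time for fixed $\delta^*$ is due to \cite{Ku00,FKS02}, and Szeider \cite{Sz04} obtained time $O(2^k n^3)$ for $k = \delta^*(F)$. By the standard argument this yields a kernel of size exponential in $k$; we have not found a polynomial kernel in the literature. A closely related problem has none: with $\nu(F) = c(F) - \delta^*(F)$ the matching number, the question whether $\nu(F) + k$ clauses can be satisfied has no kernel polynomial in $k$ unless $\mathrm{coNP} \sse \mathrm{NP/poly}$ (\cite{CGJRSY}). Satisfiability is the case $k = \delta^*(F)$ of that question. The degree bounds of \cite{KZ10} are developed further in \cite{KZ14}.

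Several ideas are taken from earlier work. Searching for an autarky in a suitable restriction $F[V]$ follows \cite{KZ10}. The use of the transversal matroid of a clause-set comes from \cite{Ku00}, and lowering $\delta^*$ by assigning single variables from \cite{FKS02,Sz04}. Finding irrelevant objects through representative sets (\cite{Lo77,Ma09}) is the method of Kratsch and Wahlstr\"om \cite{KW20}, and to apply it deterministically we use a recent construction of Koana and Kumabe \cite{KK26}.

\paragraph{Overview}

Section \ref{sec:prelim} collects what is needed on matchings and matroids. Section \ref{sec:routings} studies which variables can be forced by a few unit-clauses, when almost all clauses are matched. The main results are in Section \ref{sec:main}. Subsection \ref{sec:cut} treats the special case that $F$ has a ``wide cut'', which always yields a superfluous occurrence. In Subsection \ref{sec:general} we try to build an autarky, one variable at a time, and show that only a wide cut can stop this process. The kernel is derived in Subsection \ref{sec:kernel}. Section \ref{sec:sharp} gives a quadratic lower bound for $f$, and Section \ref{sec:open} lists open problems.

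\section{Preliminaries}
\label{sec:prelim}

Our notation is that of \cite{KZ10}; for background see \cite{KBK09}. We use $\NN = \set{1,2,\dots}$.

\subsection{Clause-sets}

A \textbf{clause} is a finite set of literals containing no pair $x, \ol{x}$. We work with \textbf{multi-clause-sets}, finite families of clauses in which equal clauses are kept apart, and where a clause keeps its identity when literals are deleted from it. Subfamilies are written $G \le F$. The set of variables is $\var(F)$, and $n(F)$, $c(F)$, $\delta(F)$ and $\delta^*(F) := \max_{G \le F} \delta(G)$ are as above. A variable is \textbf{singular} if one of its literals occurs exactly once, and $F$ is \textbf{non-singular} if it has no such variable.

The result of applying a partial assignment $\vp$ is $\vp * F$. For a set $V$ of variables, $F - V$ is obtained by deleting all literals over $V$. The \textbf{restriction} $F[V]$ consists of the clauses having a variable in $V$, with all literals over other variables deleted.

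\begin{defi}\label{def:superfluous}
  An \textbf{occurrence} in $F$ is a pair $(C,x)$ with $x \in C \in F$. It is \textbf{superfluous} if every satisfiable $G \le F$ remains satisfiable when $x$ is deleted from $C$.
\end{defi}

\begin{lem}\label{lem:local}
  An occurrence which is superfluous in $F - V$ or in $F[V]$ is superfluous in $F$.
\end{lem}
\begin{proof}
  Take a satisfying assignment for $G \le F$, and keep only its values on the deleted variables. The clauses of $G$ not satisfied by these values form a satisfiable subfamily of $F - V$ resp.\ $F[V]$, which can be satisfied without the occurrence.
\end{proof}

\subsection{Matchings and autarkies}

An \textbf{autarky} for $F$ is a partial assignment satisfying all clauses in which it assigns a variable. It is non-trivial if there is such a clause. For $\es \ne V \sse \var(F)$, a satisfying assignment for $F[V]$ with domain $V$ is a non-trivial autarky for $F$.

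A \textbf{matching} assigns to some clauses distinct variables occurring in them. By Hall's theorem a maximum matching misses exactly $\delta^*(F)$ clauses. Given a matching, the clause matched to $v$ is the \textbf{own clause} $C_v$ of $v$, the literal over $v$ in $C_v$ is its \textbf{own literal}, and the unmatched clauses are the \textbf{roots}. The \textbf{digraph} of the matching has the clauses as vertices, with an arc from $C$ to $C_v \ne C$ whenever $v \in \var(C)$. Paths are directed, repeat no vertex, and may have length $0$. \textbf{Shifting} along a cycle or a path of positive length means matching $v$ to $C$ for each of its arcs $(C,C_v)$. In the case of a path, the first clause gives up its previous variable (if any), and the last clause becomes a root.

For a maximum matching, the \textbf{core} of $F$ consists of the clauses reachable from the roots (this is the matching-lean kernel). As there is no augmenting path, all variables of the core are matched, to clauses of the core. So the own literals of the remaining clauses form an autarky. Every clause of the core can be made a root by shifting.

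\subsection{Minimal unsatisfiability and matroids}

The subfamilies of $H$ which can be completely matched are the independent sets of the transversal matroid of $H$. Let $M(H)$ be its dual, which has rank $\delta^*(H)$. We write $\rk$ and $\cl$ for rank and closure in $M(H)$.

\begin{lem}\label{lem:flat}
  If $G \le H$ is minimally unsatisfiable, then $H \sm G$ is a flat of $M(H)$. Hence for $A \le H$, if $H \sm \cl(A)$ is satisfiable, then so is $H \sm A$.
\end{lem}
\begin{proof}
  $G$ has no non-trivial autarky, and so it is its own core. Thus every clause of $G$ is missed by a maximum matching of $G$. This says that $G$ is a union of circuits of the transversal matroid, and the complements of such unions are the flats of the dual. In particular $G \le H \sm A$ implies $G \le H \sm \cl(A)$.
\end{proof}

$M(H)$ is a gammoid, and a digraph presenting it is obtained from a maximum matching (\cite{IP73}). So the following applies.

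\begin{thm}[Koana and Kumabe {\cite[Section 4]{KK26}}]\label{thm:KK}
  Given a gammoid by a digraph, and a rational $\gamma > 0$, one can compute deterministically, in time polynomial in the input size and $1/\gamma$, a number $\tau \in \NN$ and a matrix over a field with $\tau$ columns for each element, such that for every set $A$ of elements the span $R(A)$ of their columns fulfils $\abs{\dim R(A) - \tau \rk(A)} \le \gamma \tau$.
\end{thm}

We need this theorem only to make the algorithm deterministic. An exact representation ($\tau = 1$, $\gamma = 0$) always exists, and can be found in randomised polynomial time (\cite{Ma09}). The next lemma is a form of the representative-sets lemma (\cite{Lo77,Ma09}, and \cite{KK26} for approximate representations); we include the proof. For $U \in H$ and $B \le H$, the pair $(U,B)$ \textbf{escapes} a flat $\Phi$ if $U \notin \Phi$ and $B \not\sse \Phi$.

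\begin{lem}\label{lem:repr}
  Consider $1 \le \kappa \le \rho$, a multi-clause-set $H$ with $\delta^*(H) \le \rho$, and a family of pairs $(U_i,B_i)$, where the set of all $U_i$ has rank at most $\kappa$. In time polynomial in the input size and $\rho$ we can select at most $32 \kappa \rho$ pairs, such that every flat escaped by some pair is escaped by a selected pair.
\end{lem}
\begin{proof}
  Use $\gamma := 2^{-11} \rho^{-3}$. The spaces $R_i := R(\set{U_i}) \otimes R(B_i)$ lie in a common space of dimension at most $4 \kappa \rho \tau^2$. As long as possible, select a pair which raises the dimension of the sum of the selected $R_i$ by at least $\tau^2/8$. At most $32 \kappa \rho$ pairs get selected.

  For a flat $\Phi$, divide both tensor factors by $R(\Phi)$. The image of $R(A)$ has dimension $\tau (\rk(A \cup \Phi) - \rk(\Phi))$, up to an error of $2 \gamma \tau$. So the image of $R_i$ has dimension at least $(1 - 2\gamma)^2 \tau^2 \ge \tau^2/4$ if pair $i$ escapes, and at most $2 \gamma \tau \cdot 2 \rho \tau$ otherwise. If no selected pair escapes, then the image of the selected sum has dimension at most $32 \rho^2 \cdot 4 \gamma \rho \tau^2 = \tau^2/16$. The image of every $R_i$ then has dimension less than $\tau^2/8 + \tau^2/16$, and so no pair escapes.
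\end{proof}

\section{Routings}
\label{sec:routings}

The proof of the main theorem needs control over the variables which a few unit-clauses can force to be false. Only the definitions and the statements of the lemmas of this section are used later.

\begin{defi}\label{def:test}
  For $\kappa \in \NN$, a multi-clause-set $Q$ is \textbf{$\kappa$-matched} if it comes with a matching of all its variables, having at most $\kappa$ roots, such that all own literals are positive. A \textbf{test} is a satisfiable multi-clause-set $T$ consisting of some clauses of $Q$ and at most $\kappa$ additional unit-clauses over $\var(Q)$. A literal is \textbf{available} if some satisfying assignment for $T$ makes it true. A variable $v$ is \textbf{blocked} if the literal $v$ is not available.
\end{defi}

Positivity of the own literals can always be achieved by complementing variables. Throughout this section $Q$ is $\kappa$-matched, $Y := \var(Q)$ and $r := 2 \kappa$. The \textbf{negative digraph} has vertex set $Y$, and an arc $(v,w)$ whenever $\ol{w} \in C_v$; its paths are the \textbf{negative paths}. The \textbf{start clauses} of a test are the roots of $Q$ and the additional unit-clauses, so there are at most $r$ of them. Setting all variables to true satisfies all other clauses, and a routing records how this assignment is repaired.

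\begin{defi}\label{def:routing}
  A \textbf{routing} for a test $T$ is a set $Z \sse Y$ with a map $\pi$, defined on the start clauses and on the $C_v$ for $v \in Z$, such that:
  \begin{enumerate}
  \item Either $\pi(C) \in C$ (then $C$ \textbf{points to} the variable of $\pi(C)$), or $\pi(C) = *$ and $C \notin T$.
  \item The negative literals among the values are exactly the $\ol{v}$ for $v \in Z$, and no $v \in Z$ is a value.
  \item Every $C_v$ with $v \in Z$ is reached from a start clause by steps from $C$ to $C_w$, where $\pi(C) = \ol{w}$.
  \end{enumerate}
  By $W$ we denote the set of variables $v$ such that $v$ is a value, or $\ol{v}$ is the value of at least two clauses.
\end{defi}

The \textbf{assignment of the routing} is false exactly on $Z$. It satisfies every $C \in T$ through its \textbf{designated literal}, which is $\pi(C)$ where this is defined, and the own literal otherwise.

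\begin{lem}\label{lem:routing}
  Every test has a routing, and every routing fulfils $\abs{W} \le r$.
\end{lem}
\begin{proof}
  From a satisfying assignment choose a true literal in every clause of $T$, give the other clauses of $Q$ the value $*$, and keep what is reached from the start clauses. For the bound, follow the pointers from one start clause after the other, stopping at a positive literal, at $*$, or at a variable met before. Every variable of $W$ is the end of one of these walks.
\end{proof}

A negative path is \textbf{idle} in a routing if it avoids $Z$. It is \textbf{traversed} if it lies in $Z \sm W$ and $\pi(C_v) = \ol{w}$ holds for each of its arcs $(v,w)$.

\begin{lem}\label{lem:special}
  Consider $h$ disjoint negative paths. For every test there are a routing and a set of at most $6 \kappa + 2h$ \textbf{special} variables, such that every subpath without special variables is idle or traversed.
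\end{lem}
\begin{proof}
  Call a variable $v \in Z$ on the paths an exit if $C_v$ does not point to a successor of $v$ on its path, and take a routing with the fewest exits. Removing the variables which are (positive) values leaves at most $r + h$ subpaths. Assume that on one of them an exit $v$ is followed by further variables of $Z$, the first being $v'$. Let the own clauses from $v$ up to the predecessor of $v'$ point along the path, and discard what is no longer reached. This gives a routing with fewer exits, which is impossible. So $Z$ meets each of the subpaths in an interval, inside which the pointers follow the path. Declare $W$ and the ends of these intervals special; these are at most $r + 2(r+h)$ variables.
\end{proof}

Many variables can be blocked only along a long negative path. Although long paths are hard to find in general, depth-first search suffices here.

\begin{lem}\label{lem:dfs}
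  Given $X \sse Y$ and $t \in \NN$, in polynomial time we either find a negative path with more than $t$ variables of $X$, or establish that every test blocks at most $34 \kappa^2 t$ variables of $X$.
\end{lem}
\begin{proof}
  Compute a depth-first forest of the negative digraph. Removing the back arcs (those leading to an ancestor) leaves an acyclic digraph containing the forest, in which we compute a path with the most variables of $X$. Assume that it has at most $t$ of them, and consider a test with a routing. All blocked variables are in $Z$. To each variable of $Z \sm W$ exactly one clause points, and so the pointers divide $Z \sm W$ into negative paths. There are at most $2r$ of them, since each is entered from a start clause or from the own clause of a variable in $W$. Let $P$ be one of these paths, and let $x_1, \dots, x_s$ be the blocked variables of $X$ on it, in their order. We show $s \le (2r+3)t + 1$, and may assume $s \ge 2$.

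  For $1 < j \le s$ there is no set $N \sse Y \sm (W \cup \set{x_j})$ containing $x_1$ in which every variable other than $x_s$ has an out-neighbour. Otherwise consider the assignment which is false exactly on $N \cup (Z \sm P(x_1,x_j])$. It satisfies the own clauses of its true variables and of $N \sm \set{x_s}$. All other clauses of the test keep their designated literals, since only own clauses of $P[x_1,x_j)$ point into $P(x_1,x_j]$. So $x_j$ would not be blocked. With $W' := W \cup \set{x_s}$ we conclude:
  \begin{enumerate}
  \item[(a)] Every negative walk from $x_1$ to $x_s$ avoiding $W$ contains all $x_j$.
  \item[(b)] The variables reachable from $x_1$ by negative paths avoiding $W'$ induce an acyclic subgraph of the negative digraph.
  \end{enumerate}

  Let $(a,b)$ be a back arc on $P[x_1,x_s)$. By (b) the forest path from $b$ to $a$ meets $W'$; assign to $b$ the first variable of $W'$ on it. All $b$ with the same assigned variable lie on one forest path avoiding $W'$, from the highest of them, $b'$, to the lowest, $b''$. By (b) they occur in the same order on $P$. Replacing $P[b',b'']$ by this forest path, we see from (a) that the forest path contains all $x_j$ on $P[b',b'']$. So there are at most $t$ of them. After removing these at most $r+1$ subpaths from $P[x_1,x_s)$, at most $r+2$ subpaths without back arcs remain. Hence $s - 1 \le (2r+3)t$, and altogether at most $r + 2r((2r+3)t+1) \le 34 \kappa^2 t$ variables of $X$ are blocked.
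\end{proof}

\begin{defi}\label{def:ear}
  Consider $X \sse Y$. A \textbf{segment} is a negative path $S = (p_0, \dots, p_\ell)$ with $p_\ell \in X$. Cutting $p_1, \dots, p_\ell$ after every variable of $X$ yields its \textbf{blocks}. The \textbf{link} of $p_i$ is the clause $C_{p_{i-1}} \supseteq \set{p_{i-1}, \ol{p_i}}$. An \textbf{ear} from block $J$ to block $J'$ is a path in the digraph of the matching which starts at the link of a variable of $J$, contains no further own clause of a variable of $S$, and ends at a clause containing $\ol{p}$ for some $p \in J'$.
\end{defi}

\begin{lem}\label{lem:ears}
  Let the blocks of a segment $S$ be divided into two classes, and consider disjoint ears from the first class to the second. If $S$ is traversed in a routing for $T$, then for all but at most $4 \kappa + 1$ of the ears the last variable of the starting block is not blocked by $T$.
\end{lem}
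\begin{proof}
  Let $\psi$ be the assignment of the routing, restricted to $W$, to $p_0$, and to the blocks of the second class. Let $T_0$ consist of the clauses of $T$ which are not links and are not satisfied by $\psi$, and let $Y_0 := Y \sm (S \cup W)$. Only links point to $p_1, \dots, p_\ell$. So the designated literals match $T_0$ into $Y_0$.

  Let $L$ be the set of first clauses of the ears of positive length, and shift the given matching of $Q$ along these ears. Their last clauses are not in $T_0$. So all clauses of $T_0 \cup L$ are now matched into $Y \sm S$, except possibly for start clauses and $C_{p_\ell}$. Giving up the variables of $W$ leaves at most $2r + 1$ clauses unmatched. Since the families matchable into $Y_0$ form a matroid, $T_0$ can be matched into $Y_0$ together with all but at most $2r+1$ clauses of $L$.

  Now consider an ear starting at the link of $p_i$, where this link is matched in this way or the ear has length $0$. Extend $\psi$ by satisfying the matched clauses through $Y_0$, by setting $p_i$ and the later variables of its block to true, and the rest of $S$ to false. The link of $p_i$ is satisfied through $Y_0$ or by $\psi$. The link of any other $p_j$ is satisfied, since $p_j$ is false or $p_{j-1}$ is true. So $T$ is satisfied.
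\end{proof}

\section{Non-singular clause-sets and the deficiency}
\label{sec:main}

We now state the main results. Theorem \ref{thm:main} is proved for a special case in Subsection \ref{sec:cut}, to which the general case is reduced in Subsection \ref{sec:general}. Its consequences are proved in Subsection \ref{sec:kernel}.

\begin{thm}\label{thm:main}
  There is a function $f(k) = O(k^{13} \log^2 k)$ with the following property. For $k \in \NN$, every non-singular multi-clause-set $F$ with $\delta^*(F) \le k$ and $n(F) > f(k)$ has a non-trivial autarky or a superfluous occurrence. One of these can be computed deterministically in time polynomial in the size of $F$.
\end{thm}

\begin{thm}\label{thm:kernel}
  For a multi-clause-set $F$ with $k := \delta^*(F) \ge 1$ we can compute in deterministic polynomial time a satisfiability-equivalent multi-clause-set $F'$ with $\delta^*(F') \le k$, $n(F') \le f(k)$ and $c(F') \le f(k) + k$. Only autarky reduction, singular DP-reduction and deletion of superfluous occurrences are used. The minimally unsatisfiable subfamilies of $F'$ correspond bijectively to those of $F$.
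\end{thm}

For $\delta^*(F) = 0$ a matching satisfies $F$. A minimally unsatisfiable clause-set is \textbf{marginal} if deleting any one occurrence destroys minimal unsatisfiability.

\begin{corol}\label{cor:mu}
  Every minimally unsatisfiable clause-set of deficiency $k$ can be transformed in polynomial time, by singular DP-reduction and deletion of occurrences, into one of deficiency $k$ with at most $f(k)$ variables, preserving minimal unsatisfiability in each step. If it is non-singular and marginal, then it has itself at most $f(k)$ variables.
\end{corol}

\begin{corol}\label{cor:mus}
  A multi-clause-set $F$ with $k := \delta^*(F) \ge 1$ has at most $(f(k)+k+1)^k = 2^{O(k \log k)}$ minimally unsatisfiable subfamilies. They can be listed in time $2^{O(k \log k)}$ times a polynomial in the size of $F$.
\end{corol}

\subsection{The special case of a wide cut}
\label{sec:cut}

\begin{defi}\label{def:cut}
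  A \textbf{$\kappa$-cut} of $F$ is a partition of its clauses into $H$ and a $\kappa$-matched $Q$, such that $\delta^*(H - Y) \le \kappa$ for $Y := \var(Q)$. Its \textbf{width} is the size of the set $X$ of variables $v \in Y$ occurring positively in $H$. For $v \in X$ we fix a clause $U_v \in H$ with $v \in U_v$.
\end{defi}

\begin{thm}\label{thm:cut}
  There is a function $\theta(\kappa) = O(\kappa^{11} \log^2 \kappa)$ such that from a $\kappa$-cut of $F$ of width at least $\theta(\kappa)$ a superfluous occurrence can be computed in polynomial time.
\end{thm}

Fix a $\kappa$-cut, and regard $M(H - Y)$ as a matroid on $H$. Consider a satisfiable $G \le F$, and call $\beta: Y \to \set{0,1}$ \textbf{good} if it extends to a satisfying assignment for $G$. For a set $E$ of occurrences in $H$ of literals over $Y$, let $A_E(\beta)$ consist of the clauses of $H$ which are not in $G$, or are satisfied by $\beta$ through an occurrence outside of $E$. Let $A(\beta) := A_\es(\beta)$.

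\begin{lem}\label{lem:exchange}
  For $G$ and $E$ as above we have:
  \begin{enumerate}
  \item\label{ex1} If $\beta$ is good, $\beta'$ satisfies $G \cap Q$, and $A(\beta) \sse \cl(A_E(\beta'))$, then $\beta'$ extends to an assignment satisfying $G$ without the occurrences in $E$.
  \item\label{ex2} There are a good $\beta$ and a test, such that $\Phi := \cl(A_E(\beta))$ contains every $C \in H$ having an occurrence $(C,y) \notin E$ of an available literal $y$ over $Y$.
  \end{enumerate}
\end{lem}
\begin{proof}
  For Part \ref{ex1}, $(H \sm A(\beta)) - Y$ is satisfiable, and thus by Lemma \ref{lem:flat} so is $(H \sm A_E(\beta')) - Y$.

  For Part \ref{ex2} choose a good $\beta$ maximising the rank of $A_E(\beta)$. Extend a basis of $A_E(\beta)$ to a basis of $A(\beta)$. From each clause of the latter which is in $G$ choose an occurrence of a literal true under $\beta$, outside of $E$ for the clauses of the former. These at most $\kappa$ literals, as unit-clauses, form a test with $G \cap Q$. Every $\beta'$ satisfying the test is good by Part \ref{ex1} (used with $\es$ in place of $E$), and fulfils $\Phi \sse \cl(A_E(\beta'))$. By maximality $A_E(\beta') \sse \Phi$.
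\end{proof}

\begin{lem}\label{lem:thin}
  Let $b \in \NN$, and consider a list of more than $\kappa(2b+1)$ variables from $X$, where no variable is listed more than $b$ times and no test blocks more than $b$ entries. Then we can compute a superfluous occurrence in polynomial time.
\end{lem}
\begin{proof}
  Perform $2b+1$ rounds, each removing at most $\kappa$ entries $v$ whose clauses $U_v$ span those of all entries still present. Some entry $x$ is left; we show that $(U_x,x)$ is superfluous. For a satisfiable $G$ apply Lemma \ref{lem:exchange}, Part \ref{ex2} with $E := \set{(U_x,x)}$. If $U_x \notin \Phi$, then every round has removed an entry $v$ with $U_v \notin \Phi$. Such an entry is blocked or equal to $x$, and there are at most $2b$ of these. So $U_x \in \Phi$, whence $A(\beta) \sse \Phi$, and Part \ref{ex1} applies with $\beta' = \beta$.
\end{proof}

Lemma \ref{lem:thin} will handle the cases that there is no long negative path, or that there are many ears. The remaining case is a long segment with few ears.

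\begin{lem}\label{lem:fewears}
  Consider a segment $S = (p_0, \dots, p_\ell)$ with $m$ blocks, a set $K$ of own clauses meeting every ear between two different blocks, and an integer $\rho \ge 2 \kappa + \abs{K} + 1$. If $m \ge 322 (\kappa+1) \kappa \rho^2$, then we can compute a superfluous occurrence in polynomial time.
\end{lem}
\begin{proof}
  \emph{A second cut.} Let $D := \set{v : C_v \in K} \cup \set{p_\ell}$. By Lemma \ref{lem:local} we may work in $F - D$. Let $Q_1$ consist of the clauses reachable from the $C_p$, $p \in S \sm D$, by paths avoiding the own clauses of $D$. Let $Y_1 := \var(Q_1)$, and let $H_1$ consist of all other clauses. Then $Q_1$ consists exactly of the own clauses of $Y_1$. A maximum matching of $H - Y$, together with the own clauses of $Y \sm (Y_1 \cup D)$, misses at most $2 \kappa + \abs{D}$ clauses of $H_1 - Y_1$. So we have a $\rho$-cut. From now on the matroid, the tests and the routings refer to this cut, while $X$ and the clauses $U_v$ are kept. The rank of $H$ is at most $\kappa$: it equals $c(H)$ minus the amount by which the clauses of $H$ raise the matching number of $(H_1 \sm H) - Y_1$, and this amount is at least the matching number of $H - Y$.

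  \emph{Pieces.} Form $322 \kappa \rho^2$ disjoint groups of $\kappa+1$ consecutive blocks, and discard those meeting $D$. More than $320 \kappa \rho^2$ groups remain. In each of them the $\kappa + 1$ clauses $U_v$, for $v$ the last variables of the blocks, form a dependent family. So for one of these variables, $x$, and the union $J$ of the later blocks of the group, we have
  \begin{equation}\label{eq:span}
    U_x \in \cl(\set{U_v : v \in J \cap X}).
  \end{equation}
  We call the subpath $(x,J)$ a piece. Its zone $O_J$ is the set of $v \in Y_1 \sm S$ for which a path in $Q_1$, avoiding the own clauses of $S$, leads from $C_v$ to a clause containing some $\ol{p}$, $p \in J$. Let
  \begin{displaymath}
    \Lambda_J := \set{\ol{p} : p \in J} \cup \set{v, \ol{v} : v \in O_J},
  \end{displaymath}
  and let $B_J$ consist of the clauses of $H_1$ with a literal in $\Lambda_J$. We claim:
  \begin{enumerate}
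  \item[($*$)] A clause $C_v \in Q_1$ with a literal in $\Lambda_J$ is the link of a variable of $J$, or $v \in O_J$.
  \end{enumerate}
  If $v \notin S$, then $v \in O_J$ by definition. If $v \in S$, then $C_v$ is a link, which starts an ear to a block of $J$. This ear lies in $Q_1$, so it avoids $K$, and thus it starts in the same block. This proves ($*$).

  The own clause of a zone variable is reached in $Q_1$ from some link, without passing further links. Applying ($*$) backwards along this path shows that the link belongs to the piece of that zone. So the zones, and hence the sets $\Lambda_J$, are pairwise disjoint.

  \emph{The occurrence.} Perform $10 \rho$ rounds, each applying Lemma \ref{lem:repr} to the pairs $(U_x,B_J)$ of the pieces still present, and removing the selected ones. Some piece $(x^*,J^*)$ is left; we show that $e := (U_{x^*},x^*)$ is superfluous. Let $G$ be satisfiable, let $E$ consist of $e$ and all occurrences in $H_1$ of literals from $\Lambda_{J^*}$, and take $\beta$, $\Phi$ and the test from Lemma \ref{lem:exchange}, Part \ref{ex2}. If $\beta(x^*) = 0$, then $e$ is not needed. If $U_{x^*} \in \Phi$, then $A(\beta) \sse \cl(A_{\set{e}}(\beta))$, and by Part \ref{ex1} again $e$ is not needed. So assume $\beta(x^*) = 1$ and $U_{x^*} \notin \Phi$.

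  We show $B_{J^*} \sse \Phi$. Otherwise every round has removed a piece escaping $\Phi$. Apply Lemma \ref{lem:special} to the at most $\rho$ paths forming $S \sm D$. There are at most $8 \rho$ special variables, and the test has at most $\rho$ additional unit-clauses. So one of these $10 \rho$ pieces, $(x,J)$, is idle or traversed and has no variable of these unit-clauses in its zone. If it is idle, then $x$ is available, contradicting $U_x \notin \Phi$.

  So it is traversed. Its links point along $S$, and therefore by ($*$) no walk of pointers from a start clause enters $O_J$. Thus the assignment of the routing is false on $J$ and true on $O_J$, and no clause points to a variable of $O_J$. For $v \in O_J$ follow a path as in the definition of the zone, setting the own literals of its clauses to false, up to and including the first clause which is the last one or contains the next own literal. The test remains satisfied. Hence all literals of $\Lambda_J$ are available, contradicting $B_J \not\sse \Phi$.

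  Finally obtain $\beta'$ from $\beta$ by setting $J^* \cup O_{J^*}$ to true. Only literals of $\Lambda_{J^*}$ become false. By ($*$) and $\beta(x^*) = 1$, all clauses of $Q_1$ containing such a literal have a true own literal. So $\beta'$ satisfies $G \cap Q_1$. The flat $\cl(A_E(\beta'))$ contains $\Phi$, and by \eqref{eq:span} it contains $U_{x^*}$. Thus it contains $A(\beta) \sse A_E(\beta) \cup B_{J^*} \cup \set{U_{x^*}}$, and by Lemma \ref{lem:exchange}, Part \ref{ex1} we can satisfy $G$ without $e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cut}]
  Let $q := 27 \kappa^2$, and let $m$ be minimal with $m \ge 322 (\kappa+1) \kappa \rho^2$ for $\rho := 2 \kappa + 2 q \lceil \log_2 m \rceil + 1$. So $m = O(\kappa^6 \log^2 \kappa)$. Let $t := q(m+1)$ and $\theta(\kappa) := \kappa (68 \kappa^2 t + 1) + 1$. Apply Lemma \ref{lem:dfs}. If no path is found, then Lemma \ref{lem:thin} applies to $X$ with $b = 34 \kappa^2 t$. Otherwise the path contains $q$ disjoint segments with $m$ blocks each.

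  Number the blocks of a segment in binary. Every digit divides them into two classes, and for both directions we compute a maximum number of disjoint ears from one class to the other. Assume that for some segment all these numbers are less than $q$. By Menger's theorem we obtain at most $2 q \lceil \log_2 m \rceil$ own clauses meeting all ears between different blocks, and Lemma \ref{lem:fewears} applies.

  Otherwise we have for each segment $q$ disjoint ears as in Lemma \ref{lem:ears}. For each of these $q^2$ ears list the last variable of its starting block. No variable is listed more than $q$ times. For any test, by Lemma \ref{lem:special} all but at most $6 \kappa + 2$ segments are idle or traversed. So by Lemma \ref{lem:ears} at most $b := (6 \kappa + 2) q + q (4 \kappa + 1)$ entries are blocked. Since $\kappa (2b+1) \le 26 \kappa^2 q + \kappa < q^2$, Lemma \ref{lem:thin} applies.
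\end{proof}

\subsection{Proof of the general case}
\label{sec:general}

Let $\theta := \theta(2k)$, $f(k) := 6 \theta k^2$ and $\ve := 1/(6 \theta k)$, and consider $F$ as in Theorem \ref{thm:main}. A variable occurring in only one sign yields an autarky. So we assume that every literal over $\var(F)$ occurs at least twice.

A \textbf{fractional matching} of $G$ gives non-negative weights to the pairs $(C,v)$ with $C \in G$ and $v \in \var(C)$, with sum at most $1$ at every clause and at most $1 + \ve$ at every variable. Its \textbf{loss} is $c(G)$ minus the total weight. Removing clauses does not increase the loss.

\begin{lem}\label{lem:restrict}
  In polynomial time we can find $\es \ne V \sse \var(F)$ such that $\delta^*(F[V]) \le k$ and $F[V]$ has a fractional matching of loss $0$.
\end{lem}
\begin{proof}
  By a minimum-cut computation find $G_0 \le F$ maximising $c(G_0) - (1+\ve) n(G_0)$, and let $V := \var(F) \sm \var(G_0)$. The maximum is non-negative, while $c(F) \le n(F) + k < (1+\ve) n(F)$; so $V \ne \es$. For $G \le F[V]$, adding the corresponding clauses of $F$ to $G_0$ adds exactly $c(G)$ clauses and $n(G)$ variables. Hence $c(G) \le (1+\ve) n(G)$, which by the max-flow min-cut theorem yields the fractional matching. Furthermore $\delta(G) \le k - \delta(G_0) \le k$.
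\end{proof}

We try to satisfy $F_0 := F[V]$. At stage $j = 0, 1, \dots$ we have a partial assignment $\vp$ of $j$ variables and $Q \le \vp * F_0$ such that:
\begin{enumerate}
\item[(i)] From a satisfying assignment for $Q$ we can compute one for $F_0$.
\item[(ii)] $\delta^*(Q) \le k - j$.
\item[(iii)] $Q$ has a fractional matching of loss at most $j/k$.
\end{enumerate}
Initially $Q = F_0$. Each stage begins by replacing $Q$ with its core, which preserves (i)--(iii). If $Q$ is now empty, then we have a non-trivial autarky for $F$. Otherwise $\delta(Q) = \delta^*(Q) \ge 1$, and so $j < k$.

Every matching of all variables of $Q$ yields, after complementing variables, a $2k$-cut $(H,Q)$ of $F_0 - \var(\vp)$. Indeed $\delta^*(F_0 - \var(\vp)) \le k + j$, and for $G \le H$ we have $\delta(G - \var(Q)) = \delta(G \cup Q) - \delta(Q) \le 2k$. Call a variable of $Q$ \textbf{plain} if its own literal occurs only once in $Q$. This literal then also occurs in $H$. So if some matching has $\theta$ plain variables, then Theorem \ref{thm:cut} and Lemma \ref{lem:local} yield a superfluous occurrence of $F$. The following lemma therefore completes the proof of Theorem \ref{thm:main}.

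\begin{lem}\label{lem:stage}
  For a non-empty core $Q$ at stage $j$, in polynomial time we can either pass to stage $j+1$, or find a matching of all variables of $Q$ with at least $\theta$ plain variables.
\end{lem}
\begin{proof}
  Fix a matching of all variables of $Q$, with positive own literals.

  \emph{Light variables.} Fractional matchings are flows, and so an optimal one is obtained from our matching by adding an acyclic flow in the residual network. Decompose this flow into weighted paths in the digraph of the matching. They start at roots, and weight at most $\ve$ ends at each own clause. By (iii) their total weight is at least $\delta(Q) - j/k \ge 1/k$, whence $n(Q) \ge 6 \theta$. Call $w$ light if the paths containing $C_w$ have weight at most $1/k$. The last $6 \theta$ variables in a topological order of the flow are light, since a path containing one of their own clauses also ends at one of them.

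  Let $\Delta(w)$ be the set of clauses dominated by $C_w$, that is, of those $C$ for which every path from a root to $C$ contains $C_w$. Domination orders the variables as a forest, and the descendants of a light variable are light. Arcs enter $\Delta(w)$ only at $C_w$. A path from a root to a clause of $\Delta(w)$ stays inside $\Delta(w)$ from $C_w$ on.

  \emph{Passing to the next stage.} Assume first that a light $w$ occurs positively in a clause $C \notin \Delta(w)$. We set $w$ to true. Before doing so, we can make $C$ a root by a path avoiding $C_w$. The assignment satisfies $C$ and $C_w$, and thus the number of unmatched clauses drops, which gives (ii). For (iii) discard the weighted paths containing $C_w$. This adds at most $1/k$ to the loss, and afterwards $w$ is used only by the satisfied clause $C_w$.

  If this case does not occur, assume that a light $w$ occurs negatively in a clause $C' \in \Delta(w)$. Take a path from a root to $C'$, and let $C$ be the predecessor of $C_w$ on it. We have $C \notin \Delta(w)$, and so $\ol{w} \in C$. Again discard the weighted paths containing $C_w$; the others avoid $\Delta(w)$. Shift the matching along the cycle from $C_w$ to $C'$ and back to $C_w$, which lies in $\Delta(w)$. Now $\ol{w}$ is the own literal of $w$, and it occurs in $C$, which is still reached from a root avoiding $\Delta(w)$. As in the first case, setting $w$ to false leads to stage $j+1$.

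  \emph{Finding plain variables.} In the remaining case, every light $w$ occurs positively only inside $\Delta(w)$, and negatively only outside. Assume that fewer than $\theta$ variables are plain. The light leaves of the forest are plain, and so fewer than $\theta$ light variables have two or more children. Call a light variable regular if it is not plain and has exactly one child. Fewer than $2 \theta$ light variables are not regular, and therefore at least $2 \theta$ regular variables have a regular child. If $w$ is regular with child $w'$, then $\ol{w'}$ occurs in $Q$ only in $C_w$, since a clause containing it lies in $\Delta(w) \sm \Delta(w') = \set{C_w}$.

  Go through the light variables $w$ which are not plain, ancestors first. If $C_w$ is on no cycle chosen so far, take a path from a root to another clause containing the literal $w$. Its part from $C_w$ on closes to a cycle inside $\Delta(w)$; choose this cycle, and call $w$ its head. The chosen cycles are disjoint, since an earlier cycle could enter $\Delta(w)$ only at $C_w$. For a variable $y$ on a cycle, other than the head, the preceding clause is outside of $\Delta(y)$, and thus it contains $\ol{y}$. So after shifting along all cycles the own literal of $y$ is $\ol{y}$.

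  Finally let $w$ and its child $w'$ be regular, and let $w''$ be the child of $w'$. Then $w'$ is on a chosen cycle. If it is not the head, then it has become plain. If it is the head, then the next variable on the cycle is $w''$, which has become plain. Each variable is obtained in this way from at most two $w$. So the new matching has at least $\theta$ plain variables.
\end{proof}

\subsection{On computing the kernel}
\label{sec:kernel}

If the literal $x$ occurs only in $C$, then \textbf{singular DP-reduction} removes $C$, and replaces every clause containing $\ol{x}$ by its resolvent with $C$, dropping tautological resolvents.

\begin{proof}[Proof of Theorem \ref{thm:kernel}]
  Repeat the following. Replace $F$ by its core, and stop if $n(F) \le f(k)$. Otherwise perform a singular DP-reduction if possible. If not, apply Theorem \ref{thm:main}, and remove the clauses satisfied by the autarky, or delete the superfluous occurrence. The numbers of clauses and of variables never grow, and each round removes a clause or just deletes an occurrence. So there are polynomially many rounds.

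  We check that $\delta^*(F) \le k$ is maintained, which also gives the bound on $c(F')$. Removing clauses is harmless. For the other two steps, let $C$ be the clause containing the only occurrence of $x$ resp.\ the superfluous occurrence, and take a matching of all variables with $C$ a root. Deleting a literal from $C$ leaves this matching intact. The DP-reduction removes the root $C$ and creates at most one new root.

  It remains to follow the minimally unsatisfiable subfamilies. They contain no clause touched by an autarky. Deleting a superfluous occurrence changes the satisfiability of no subfamily. For a DP-reduction, map a subfamily $G'$ of the result to the family $G$ of the original clauses, with $C$ added if $G'$ contains a resolvent. This map preserves inclusion and satisfiability in both directions. Every minimally unsatisfiable subfamily is in its image, since it has no pure literal and no clause whose resolvent is dropped. So in all three cases we have a bijection, and in particular satisfiability is preserved.
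\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:mu} and \ref{cor:mus}]
  A minimally unsatisfiable clause-set has no non-trivial autarky. Singular DP-reduction preserves minimal unsatisfiability and the deficiency (\cite{KZ13}). So does the deletion of a superfluous occurrence, as the variable still occurs in the other sign. For a non-singular marginal clause-set neither step is possible. This shows Corollary \ref{cor:mu}.

  By Lemma \ref{lem:flat} the minimally unsatisfiable subfamilies of $F'$ are complements of flats of $M(F')$, and every flat is the closure of at most $k$ clauses. This gives the bound of Corollary \ref{cor:mus}. Each candidate is checked with at most $c(F') + 1$ calls of the algorithm of \cite{Sz04}, and is then traced back to $F$.
\end{proof}

\section{On strengthening the bound}
\label{sec:sharp}

The exponent $13$ is unlikely to be the true one. A linear bound, however, is impossible in Theorem \ref{thm:main}.

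\begin{lem}\label{lem:lower}
  For every $d \ge 2$ there is a lean non-singular clause-set $F$ without superfluous occurrences, such that $\delta^*(F) = 3d - 1$ and $n(F) = d^2 + 1$.
\end{lem}
\begin{proof}
  Use variables $s$ and $v_{i,j}$ for $1 \le i,j \le d$. For each $i$ take the $d+1$ binary clauses of the cycle of implications $s \to v_{i,1} \to \dots \to v_{i,d} \to s$. For each $j$ take $P_j := \set{v_{1,j}, \dots, v_{d,j}}$ and $N_j := \set{\ol{v_{1,j}}, \dots, \ol{v_{d,j}}}$. Every literal occurs at least twice. By the implications, a non-trivial autarky would give all variables the same value, falsifying $P_1$ or $N_1$. So $F$ is lean, hence it is its own core, and $\delta^*(F) = \delta(F) = 3d - 1$.

  Consider $P_j$, $N_j$ and all implications except the one leaving $v_{i,j}$. They are satisfied by setting just $v_{i,j}$ to true. Every satisfying assignment makes $s$ false, because of $N_j$, and thus makes all other cycles false. So the occurrence $(P_j,v_{i,j})$ and the negative occurrences in the implications of the other cycles are not superfluous. Omitting instead the implication entering $v_{i,j}$ shows the same for $(N_j,\ol{v_{i,j}})$ and the positive occurrences in these implications.
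\end{proof}

Remarks:
\begin{enumerate}
\item Lemma \ref{lem:lower} limits the three reductions of Theorem \ref{thm:kernel}. It says nothing about kernels obtained by other means.
\item The clause-sets constructed are not minimally unsatisfiable, so a linear bound in Corollary \ref{cor:mu} is not excluded.
\end{enumerate}

\section{Conclusion and open problems}
\label{sec:open}

A lean clause-set without superfluous occurrences has a singular variable as soon as its number of variables exceeds a polynomial in the deficiency (Theorem \ref{thm:main}). The proof is constructive, and yields a polynomial kernel for SAT in the maximal deficiency (Theorem \ref{thm:kernel}). We leave the following questions.
\begin{enumerate}
\item Determine the right exponent in Theorem \ref{thm:main}. Is the quadratic lower bound of Lemma \ref{lem:lower} sharp?
\item Does a non-singular marginal minimally unsatisfiable clause-set of deficiency $k$ have only $O(k)$ variables?
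\item Can the bound of Corollary \ref{cor:mus} be lowered to $2^{O(k)}$? Doubling all clauses of a minimally unsatisfiable clause-set of deficiency $1$ shows that exponential growth occurs.
\item Linear algebra enters only through Lemma \ref{lem:repr}. Is there a proof of Lemma \ref{lem:fewears}, with a polynomial bound, which uses matchings and flows alone?
\end{enumerate}

\end{document}
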